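# Short proofs of well-distribution and of estimator consistency for sensors placed along a space-filling curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two results of Skubalska-Rafajłowicz and Rafajłowicz [11]. The first says that a continuous, measure-preserving space-filling curve maps the fractional parts of $i\theta$, with $\theta$ irrational, to a well-distributed sequence. We prove it by cutting the sequence into Riemann sums. The second is the integrated mean-square consistency of a tensor-product trigonometric estimator of a spatial mean. One application of Bessel's inequality bounds its whole bias, so neither the Koksma–Hlawka inequality nor bounded variation is needed.

Consistency follows for every continuous mean on the unit cube if the number of terms in each coordinate tends to infinity, $ND_n^*\to0$ and $NG(n)/n\to0$. Here $N$ is the total number of terms and $D_n^*$ is the star discrepancy of the $n$ sites. The errors are centred, have a common finite variance, and each is correlated with at most $G(n)$ of them.

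**Keywords:** well-distributed sequences, space-filling curves, discrepancy, orthogonal series estimation

## 1 Introduction

A sensor network can recover the mean of a random field only if its sites are spread over the whole region. It is also useful if every long run of consecutive sites is evenly spread, since one group of sensors can then replace another. Skubalska-Rafajłowicz and Rafajłowicz [10], [11] obtain such sites by sending the Weyl sequence through a space-filling curve. The paper [11] states two results: the Theorem of its Section 4, that the sites are well distributed (WD), and the Proposition of its Section 5, that the integrated mean-square error (IMSE) of a trigonometric estimator tends to zero. The purpose of this note is to prove both with fewer tools.

For the WD property, [11] refers to a proof in [10] based on a generalized Weyl criterion. The property also follows at once from the classical fact that the Weyl sequence is WD [5]. That fact contains all the difficulty, so we do not assume it. Its usual proof, going back to Weyl [12], sums geometric series and then invokes approximation by trigonometric polynomials. A further approximation is needed for non-periodic functions, which arise here when the curve is not closed. Our proof uses only the pigeonhole principle and uniform continuity.

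For consistency, [11] applies the Koksma–Hlawka inequality to each coefficient. It then bounds the multivariate variation of a product of two functions, following Rafajłowicz and Schwabe [8]; see also [7]. We replace both steps by averaging over one small box. This removes the assumption of bounded variation and weakens the condition $N^3(D_n^*)^2\to0$ to $ND_n^*\to0$. The variance bound is the same as in [11]. It contains a factor $G(n)$ that is missing from the final statement there, and Remark 1 shows that this factor cannot simply be dropped.

The underlying ideas have earlier sources. Walking round the circle in small steps is the textbook proof of Kronecker's density theorem, and elementary proofs of equidistribution are classical; see [3, Ch. 23] and [6]. He and Owen [4] split the van der Corput sequence into stratified samples to study its image under the Hilbert curve. Section 4 combines these ideas. The box average in Section 5 is the device of Gallagher's lemma [2, Lemma 1], for which see also [1]. Our contribution there is to apply it to the bias of the estimator. None of these results is assumed below.

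## 2 Well-distributed sequences and their discrepancy

### 2.1 Definition

Let $I_d=[0,1]^d$. For $g\in C(I_d)$ write $\|g\|=\max|g|$ and

$$\omega_g(s)=\sup\bigl\{|g(x)-g(y)|:\ \max_j|x^{(j)}-y^{(j)}|\le s\bigr\}.$$

By uniform continuity, $\omega_g(s)\to0$ as $s\to0$.

A sequence $(x_i)_{i\ge1}$ in $I_d$ is WD if, for every $g\in C(I_d)$,

$$\lim_{n\to\infty}\ \sup_{p\ge1}\ \Bigl|\frac1n\sum_{i=p}^{p+n-1}g(x_i)-\int_{I_d}g(x)\,dx\Bigr|=0. \tag{1}$$

Taking only $p=1$ defines equidistributed (EQD) sequences. The sum in [11] ends at $p+n$, which changes the average by at most $\|g\|/n$.

### 2.2 Discrepancy

A *box* is a product of closed intervals, possibly degenerate. Let $\mu_d$ be Lebesgue measure and let $P_n(A)$ be the fraction of indices $i\le n$ with $x_i\in A$. Put

$$D_n=\sup_A|P_n(A)-\mu_d(A)|,$$

where $A$ runs over all boxes in $I_d$. The star discrepancy $D_n^*$ is the same supremum over the boxes $[0,x]=\prod_j[0,x^{(j)}]$. We shall use the standard inequality

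$$D_n\le 2^dD_n^*. \tag{2}$$

To verify it, expand a product of $d$ factors $1_{[a,b]}=1_{[0,b]}-1_{[0,a)}$. Each of the $2^d$ resulting sets is empty or an increasing union of boxes $[0,x]$, so it contributes at most $D_n^*$.

## 3 What is needed from the space-filling curve

Let $\Phi:[0,1]\to I_d$ be continuous. As in the Theorem of [11], the only further assumption is the following.

**SFC 1)** For every $g\in C(I_d)$,

$$\int_{I_d}g(x)\,dx=\int_0^1g(\Phi(t))\,dt. \tag{3}$$

The curves of Hilbert, Peano and Sierpiński are examples [9], [11]. We require neither Hölder continuity nor $\Phi(0)=\Phi(1)$.

## 4 The sites are well distributed

**Algorithm 1** ([10], [11]).

Step 1) Choose an irrational $\theta$ and let $t_i=\operatorname{frac}(i\theta)$ be the fractional part of $i\theta$.

Step 2) Place the $i$-th sensor at $x_i=\Phi(t_i)$, $i=1,2,\dots$

In [11] the first $n$ sites may optionally be sorted along the curve. This affects neither their discrepancy nor the estimator below. The WD property concerns the infinite sequence in the order given here.

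**Theorem.** *If $\theta$ is irrational and the continuous curve $\Phi$ satisfies SFC 1), then the sequence produced by Algorithm 1 is WD, and hence EQD.*

**Proof.** Fix $g\in C(I_d)$ and put $h=g\circ\Phi-\int_{I_d}g$. Then $h$ is continuous and $\int_0^1h=0$ by (3). Define $t_i$ for all $i\in\mathbb Z$ and fix an integer $r\ge1$. Two of the distinct numbers $t_0,\dots,t_r$ are less than $1/r$ apart. Subtracting the smaller from the larger gives an integer $q\ne0$ with

$$0<\delta:=t_q<1/r.$$

Along a progression $\dots,i-q,i,i+q,\dots$, the value of $t$ climbs through $[0,1)$ in steps of $\delta$, wraps round, and climbs again. Cut each of these $|q|$ progressions at every wrap. This partitions $\mathbb Z$ into finite sets, which we call *laps*. Two indices in the same lap differ by less than $L=\lceil |q|/\delta\rceil$.

*Each lap gives a Riemann sum.* The values of $t$ on a lap are the terms $s_1,\dots,s_m$ of a progression $s_j=s_0+j\delta$ with $s_0<0\le s_1$ and $s_m<1\le s_{m+1}$. Thus $(m+1)\delta>1$, so $m\ge r$. Moreover,

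$$\frac{j-1}m\le s_j<\frac jm,\qquad j=1,\dots,m.$$

Indeed, both inequalities are affine in $j$; the left one holds at $j=1$ and $j=m+1$, and the right one at $j=0$ and $j=m$. Since $\int_0^1h=0$,

$$\Bigl|\frac1m\sum_{j=1}^mh(s_j)\Bigr|=\Bigl|\sum_{j=1}^m\int_{(j-1)/m}^{j/m}\bigl(h(s_j)-h(t)\bigr)\,dt\Bigr|\le\omega_h(1/r). \tag{4}$$

*Each block consists mostly of laps.* In a block of $n$ consecutive integers, only the first $L$ and the last $L$ can belong to a lap that leaves the block. The block is therefore a disjoint union of whole laps and at most $2L$ other indices. By (4), for every $p$,

$$\Bigl|\frac1n\sum_{i=p}^{p+n-1}h(t_i)\Bigr|\le\omega_h(1/r)+\frac{2L\|h\|}{n}.$$

The number $L$ depends on neither $p$ nor $n$. Letting $n\to\infty$ and then $r\to\infty$ proves (1). ∎

**Corollary 1.** *Under the assumptions of the Theorem, $D_n^*\to0$ and $D_n\to0$.*

**Proof.** The indicator of a box $A$ lies between two continuous functions whose integrals are arbitrarily close. Hence (1) gives $P_n(A)\to\mu_d(A)$. Apply this to the finitely many boxes $[0,z]$ with $z\in\{0,1/r,\dots,1\}^d$. Every box $[0,x]$ lies between two of them whose volumes differ by at most $d/r$. Thus $\limsup D_n^*\le d/r$ for every $r$, and (2) completes the proof. ∎

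## 5 Consistency of the estimator of the spatial mean

In this section $x_1,\dots,x_n$ may be any points of $I_d$, in particular those of Algorithm 1. We observe

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $f\in C(I_d)$ is unknown. The assumptions on the errors and on the basis are those of [11]. We write the basis for general $d$ and make its normalization explicit.

**ERR1)** $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2<\infty$.

**ERR2)** For each $i\le n$, at most $G(n)$ indices $j\le n$, counting $j=i$, satisfy $E(\varepsilon_i\varepsilon_j)\ne0$.

**ONS)** Let $\varphi_1=1$, $\varphi_{2m}(t)=\sqrt2\sin2\pi mt$ and $\varphi_{2m+1}(t)=\sqrt2\cos2\pi mt$ for $m\ge1$. Given positive integers $M_j=M_j(n)$, the functions $v_1,\dots,v_N$ are the $N=M_1\cdots M_d$ products

$$\varphi_{l_1}(x^{(1)})\cdots\varphi_{l_d}(x^{(d)}),\qquad 1\le l_j\le M_j.$$

Thus the $v_k$ are orthonormal on $I_d$, $1$-periodic in each variable, and bounded by $2^{d/2}$. Their frequencies in the $j$-th variable are at most $M_j/2$. Put $M=\min_jM_j$.

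**Algorithm 2** ([11]).

$$\hat f_n(x)=\sum_{k=1}^N\hat a_{kn}v_k(x),\qquad \hat a_{kn}=\frac1n\sum_{i=1}^ny_iv_k(x_i).$$

Let $a_k=\int_{I_d}fv_k$ and $b_k=E\hat a_{kn}-a_k$. By orthonormality,

$$\mathrm{IMSE}(\hat f_n,f):=E\int_{I_d}(\hat f_n-f)^2=\sum_{k=1}^N\operatorname{Var}(\hat a_{kn})+\sum_{k=1}^Nb_k^2+R(N,f), \tag{5}$$

where $R(N,f)=\int_{I_d}(f-\sum_{k\le N}a_kv_k)^2$. The trigonometric system is complete, so $R(N,f)\to0$ as $M\to\infty$.

*The variance.* At most $nG(n)$ of the covariances are nonzero, and each has modulus at most $\sigma^2$. Hence

$$\operatorname{Var}(\hat a_{kn})=\frac1{n^2}\sum_{i,j=1}^nE(\varepsilon_i\varepsilon_j)\,v_k(x_i)v_k(x_j)\le\frac{2^d\sigma^2G(n)}n. \tag{6}$$

*The bias.* We show that the $b_k$ are, up to bounded factors, Fourier coefficients of a single small function. We have $b_k=\int v_k\,d\nu$ for the signed measure

$$\nu(A)=\frac1n\sum_{i\le n:\ x_i\in A}f(x_i)-\int_{A\cap I_d}f(x)\,dx.$$

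Let $Q$ be the box centred at the origin with sides $1/M_1,\dots,1/M_d$. Its volume is $1/N$. Define

$$u(x)=N\,\nu(x+Q),\qquad x\in J:=[-\tfrac12,\tfrac32]^d.$$

If $A=(x+Q)\cap I_d$ is empty, then $u(x)=0$. Otherwise $A$ is a box with sides at most $1/M$ and volume at most $1/N$. By the intermediate value theorem there are $\xi,\eta\in A$ with

$$\nu(A)=f(\xi)P_n(A)-f(\eta)\mu_d(A)=f(\xi)\bigl(P_n(A)-\mu_d(A)\bigr)+\bigl(f(\xi)-f(\eta)\bigr)\mu_d(A).$$

Consequently,

$$|u(x)|\le ND_n\|f\|+\omega_f(1/M),\qquad x\in J. \tag{7}$$

The average of a sine or cosine of frequency $m$ over an interval of length $1/M_j$ equals its value at the midpoint times $(\sin z)/z$, where $z=\pi m/M_j$. The factor is $1$ when $m=0$. For $m\le M_j/2$ we have $z\le\pi/2$, so the factor is at least $2/\pi$. Multiplying over the coordinates gives

$$N\int_{y+Q}v_k(x)\,dx=\lambda_kv_k(y),\qquad\lambda_k\ge(2/\pi)^d.$$

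Now $y\in x+Q$ is equivalent to $x\in y+Q$, and $y+Q\subset J$ for $y\in I_d$. Changing the order of integration yields

$$\int_Ju(x)v_k(x)\,dx=\int_{I_d}\Bigl(N\int_{y+Q}v_k(x)\,dx\Bigr)d\nu(y)=\lambda_kb_k.$$

The functions $2^{-d/2}v_k$ are orthonormal on $J$, and $\mu_d(J)=2^d$. By Bessel's inequality,

$$\Bigl(\frac2\pi\Bigr)^{2d}\sum_{k=1}^Nb_k^2\le\sum_{k=1}^N\lambda_k^2b_k^2\le2^d\int_Ju^2\le4^d\sup_Ju^2. \tag{8}$$

Inserting (6), (7) and (8) into (5), and using (2), proves the following result.

**Proposition.** *Let $d\ge1$ and $f\in C(I_d)$, and assume ERR1), ERR2) and ONS). For any sites $x_1,\dots,x_n\in I_d$,*

$$\mathrm{IMSE}(\hat f_n,f)\le\frac{2^d\sigma^2NG(n)}n+\pi^{2d}\Bigl(2^dND_n^*\|f\|+\omega_f(1/M)\Bigr)^2+R(N,f).$$

*In particular, $\mathrm{IMSE}(\hat f_n,f)\to0$ whenever*

$$\min_jM_j(n)\to\infty,\qquad ND_n^*\to0,\qquad NG(n)/n\to0. \tag{9}$$

**Remark 1.** The Proposition of [11], derived there for $d=2$, assumes that $f$ is continuous and of bounded variation, that each $M_j\to\infty$, and that $N^3(D_n^*)^2\to0$ and $N/n\to0$. Since $(ND_n^*)^2\le N^3(D_n^*)^2$, these assumptions imply (9) when $G(n)$ is bounded.

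When $G(n)$ grows, the variance bound (23) of [11] calls for $NG(n)/n\to0$, exactly as in (9). The factor $G(n)$ is omitted from formulas (25) and (26) of that paper, and without a restriction on its growth the statement is false. To see this, take two independent centred variables of variance $\sigma^2>0$. Use the first as the error at every site of Algorithm 1 with $x^{(1)}\le1/2$, and the second at all other sites. Then ERR2) holds with $G(n)<n$ for large $n$. However, the estimated coefficient of the constant function has variance at least $\sigma^2/2$, so the IMSE is at least $\sigma^2/2$ by (5).

**Remark 2.** Suppose that the sites are those of the Theorem and that $G(n)/n\to0$. By Corollary 1, conditions (9) hold whenever the $M_j(n)$ tend to infinity slowly enough. The rate for $D_n^*$ fitted to simulations in [11] is not needed for this. For any sites with $D_n^*=O(n^{-\alpha})$, $0<\alpha\le1$, and bounded $G(n)$, conditions (9) allow $N=o(n^{\alpha})$, where the condition of [11] gives $N=o(n^{2\alpha/3})$.
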